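# COUNTING THE COVER FACETS OF THE KNAPSACK POLYTOPE

Claude

*Autonomous unpublished manuscript*

Three classes of facets of the knapsack polytope in $n$ variables are counted in the worst case, as $n\to\infty$. Let $B=\binom{n}{\lfloor n/2\rfloor}$. The largest number of facets that Balas's formula can produce from the strong covers is $\bigl(1-(\tfrac16+o(1))(\log_2 n)^3/n\bigr)B$. For the facets with coefficients 0 or 1, the same holds with $\tfrac76$ in place of $\tfrac16$. Lifting all minimal covers in all possible ways, with integer coefficients and no variable fixed at 1, gives only $O(B)$ facets. Finally, the smallest possible proportion of facets among the distinct inequalities produced by the formula is $(2+o(1))n/B$.

## 1. Introduction: Three classes of facets obtained from minimal covers

Let $P$ be the convex hull of the 0–1 solutions of

$$\sum_{i\in N}a_ix_i\le a_0,\qquad N=\{1,\dots,n\},\quad a_0\ge a_1\ge\dots\ge a_n>0. \tag{1}$$

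We call $a_i$ the *weight* of item $i$. We write $a(X)=\sum_{i\in X}a_i$, and similarly for other vectors. The notation $X+i$ stands for $X\cup\{i\}$, and $[i,h]$ for $\{i,\dots,h\}$. A set $X\subseteq N$ is *feasible* if $a(X)\le a_0$, and is a *cover* otherwise.

The following symbols will always refer to the minimal cover $S$ under discussion.

- $k=|S|-1$, and $j=\min S$.
- $r$ is the least integer greater than $j$ that is not in $S$.
- $w_1\ge\dots\ge w_{k+1}$ are the weights in $S$, with $w_t=0$ for $t>k+1$.
- $\mu(h)=w_1+\dots+w_h$. This function is concave, hence subadditive.
- $\lambda=a(S)-a_0$, so that $0<\lambda\le w_{k+1}$.

The cover $S$ is *strong* if $r=n+1$ or $S-j+r$ is feasible. With a strong cover one associates the *canonical* inequality

$$x(E(S))\le k,\qquad E(S)=S\cup[1,j], \tag{2}$$

and its strengthening

$$x(S)+\sum_{i\notin S}\pi_ix_i\le k,\qquad\text{where }\ \mu(\pi_i)\le a_i<\mu(\pi_i+1). \tag{3}$$

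Let $\mathcal F$ be the family of the inequalities (3). These definitions are those of Balas [1], except that we break ties between equal weights by the index. This only removes repetitions: the inequalities are the same, and distinct strong covers now give distinct inequalities.

The system (2) has the same 0–1 solutions as (1) (Balas and Jeroslow [2]), and it is irredundant (Glover [6]). We use the two main theorems of [1] in the following form. The first was also found by Hammer, Johnson and Peled [7] and by Wolsey [14].

**(A)** *The facets of $P$ of the form $x(M)\le k$ with $|M|\ge2$, called canonical facets, are the inequalities* (2) *whose strong cover satisfies*

$$a_1\le\mu(2)-\lambda. \tag{4}$$

**(B)** *Every member of $\mathcal F$ is valid for $P$. It defines a facet if*

$$a_i\le\mu(\pi_i+1)-\lambda\qquad\text{for all } i<j. \tag{5}$$

Under (4), the inequalities (2) and (3) coincide, so the canonical facets belong to $\mathcal F$. A still larger class consists of the facets

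$$x(S)+\sum_{i\notin S}\alpha_ix_i\le k \tag{6}$$

in which $S$ is any minimal cover and the $\alpha_i$ are nonnegative integers. We call these *lifted cover facets*. They include everything that Padberg's sequential procedure [10] produces from a minimal cover, in any order of the variables. In [1] that procedure is presented as the more expensive and more comprehensive alternative to (3). For later developments see the survey [8].

Over all inequalities (1) in $n$ variables, let

- $\sigma(n)$ be the largest number of strong covers,
- $\varphi(n)$ the largest number of canonical facets,
- $\psi(n)$ the largest number of facets in $\mathcal F$,
- $\ell(n)$ the largest number of lifted cover facets.

Put $B(n)=\binom n{\lfloor n/2\rfloor}$. Sperner's theorem [13] gives $\varphi(n)\le\psi(n)\le\sigma(n)\le B(n)$. Padberg's $(1,k)$-configurations [11] give $\varphi(n)\ge B(n-1)$, which is about half of $B(n)$. Balas and Zemel [3] showed that in a facet (6) each $\alpha_i$ is $\pi_i$ or $\pi_i+1$, whence $\ell(n)\le3^n$. We know of no sharper bounds in the literature. By contrast, a general 0–1 polytope can have almost factorially many facets (Castillo and Ferroni [4]).

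In Section 2 we show that $\sigma$, $\psi$ and $\varphi$ are all asymptotic to $B(n)$, and determine asymptotically by how much each falls short of it (Theorem 1). In Section 3 we prove that $\ell(n)=\Theta(B(n))$ (Theorem 2). Thus sequential lifting improves on the worst-case yield of (A) by at most a constant factor. Section 4 examines the remark in [1] that most members of $\mathcal F$ are facets, and finds the smallest possible proportion (Theorem 3).

Throughout, $L=\log_2n$, the number $n$ is large, and all implied constants are absolute.

## 2. The number of strong covers and of canonical facets

Let $m\le L$ and $\nu=n-m$. Stirling's formula gives

$$2^mB(\nu)=\bigl(1+O(L/n)\bigr)B(n) \tag{7}$$

and

$$\binom{\nu}{\nu/2+x}\Big/B(\nu)=1-\frac{2x^2}{n}+O(1/n)\qquad\text{for }|x|\le L^3+1. \tag{8}$$

The left side of (8) decreases with $|x|$, and is less than $\frac12$ for $|x|\ge\sqrt n$.

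Equal weights can give $B(n)$ minimal covers, but only one of them is strong. We remedy this by placing a short staircase of heavier items in front.

**Proposition 1.** *We have*

$$\frac{\psi(n)}{B(n)}\ge1-\frac{L^3+O(L^2)}{6n},\qquad\frac{\varphi(n)}{B(n)}\ge1-\frac{7L^3+O(L^2)}{6n}.$$

**Proof.** Let $m=\lfloor L\rfloor$, let $c$ be $0$ or $m$, and put

$$a_i=c+m+2-i\quad(1\le i\le m),\qquad a_i=1\quad(i>m),\qquad a_0=\lceil a(N)/2\rceil-1. \tag{9}$$

Consider the sets $S$ of weight $a_0+1$ that have at least two items in $[1,m]$. Each is a minimal cover with $\lambda=1$. It is strong, since $a_j\ge a_i+1$ for all $i>j$. It satisfies (5), since the weights are integers. If $c=m$, it also satisfies (4), since then $\mu(2)\ge2m+5$ and $a_1=2m+1$.

For $U\subseteq[1,m]$, let $\bar U=[1,m]-U$. The number of sets of weight $a_0+1$ that meet $[1,m]$ in $U$ is $\binom\nu{\nu/2+x_U}$, where

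$$x_U=\tfrac12\bigl(a(\bar U)-a(U)\bigr)+\theta$$

and $\theta\in\{0,\frac12\}$ does not depend on $U$. We have $x_U=O(L^2)$, and the mean of $x_U^2$ over all $U$ is $\frac14\sum_{i=1}^m a_i^2+\theta^2$. The sets $U$ with $|U|\le1$ form a proportion $O(L/n)$ of all $U$. By (7) and (8), the number of covers considered is therefore

$$B(n)\Bigl(1-\frac1{2n}\sum_{i=1}^m a_i^2+O(L/n)\Bigr).$$

The sum of squares is $L^3/3+O(L^2)$ for $c=0$, and $7L^3/3+O(L^2)$ for $c=m$. ∎

**Example 1.** A small staircase with $c=0$ is

$$3x_1+2x_2+x_3+x_4+x_5+x_6+x_7\le4.$$

Its minimal covers are the 22 sets of weight 5. All are strong, and all give facets in $\mathcal F$. Only the 11 that contain item 1 give canonical facets. For instance, $\{2,3,4,5\}$ violates (4) and gives $2x_1+x_2+x_3+x_4+x_5\le3$. Raising the staircase by $c=m$ serves to make such violations rare.

Both constructions turn out to be asymptotically best possible, even among real weights.

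**Theorem 1.** *Each of $\sigma(n)$ and $\psi(n)$ equals*

$$B(n)\Bigl(1-\frac{L^3+O(L^2\log L)}{6n}\Bigr),$$

*whereas*

$$\varphi(n)=B(n)\Bigl(1-\frac{7L^3+O(L^2\log L)}{6n}\Bigr).$$

**Proof.** By Proposition 1, only the upper bounds on $\sigma$ and $\varphi$ remain. Given (1), let $\mathcal A$ be either the family of all strong covers, with $\kappa=1$, or the family of those satisfying (4), with $\kappa=7$. Write $|\mathcal A|=(1-\Delta)B(n)$. Put

$$m=\lfloor L-4\log_2L\rfloor,\qquad\nu=n-m,\qquad H=L^3.$$

It suffices to prove that $\Delta\ge(\kappa m^3-O(L^2))/(6n)$. We may assume $\Delta\le2L^3/n$.

(α) *A random chain.* We use Lubell's method [9]. Order $[m+1,n]$ uniformly at random, and let $T_t$ be the set of the first $t$ items in this order. For $U\subseteq[1,m]$, let $K_U$ be the least $t$ such that $U\cup T_t$ is a cover, or $\nu$ if there is no such $t$. Define

$$D_U=\min\{|K_U-\nu/2|,\,H\},\qquad
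\omega_U=\begin{cases}\binom{\nu}{K_U}/B(\nu)&\text{if }U\cup T_{K_U}\in\mathcal A,\\[2pt] 0&\text{otherwise.}\end{cases}$$

Suppose that $U\cup T\in\mathcal A$, where $T\subseteq[m+1,n]$ and $|T|=t$. Then $T_t=T$ with probability $1/\binom\nu t$, and in that event $K_U=t$ by minimality of the cover. Hence $|\mathcal A|=B(\nu)\sum_U\mathbf E\,\omega_U$, and (7) gives

$$2^{-m}\sum_U\mathbf E(1-\omega_U)=\Delta+O(L/n). \tag{10}$$

By (8), $1-\omega_U\ge2D_U^2/n-O(1/n)$. Consequently

$$2^{-m}\sum_U\mathbf E\,D_U^2\le\tfrac12n\Delta+O(L)=O(L^3). \tag{11}$$

Let $M=\lfloor n^{1/3}\rfloor$. Call the items of $[m+1,m+M]$ and of $[n-M+1,n]$ *extreme*, and put $u=a_{m+M}$, $v=a_{n-M+1}$. The other items of $[m+1,n]$ have weights between $v$ and $u$. Let $G$ be the event that no extreme item occupies a position within $\sqrt n$ of $\nu/2$. Then $\Pr(G)=1-O(n^{-1/6})$.

(β) *Almost all weights are almost equal.* We claim that

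$$v\ge\bigl(1-O(L^3n^{-1/6})\bigr)u. \tag{12}$$

We may assume $u>v$. By (11) there is a fixed $U$ with $\mathbf E\,D_U^2=O(L^3)$, and then $D_U<H$ with probability $1-o(1)$. Let $T=T_{\lfloor\nu/2\rfloor}$. If $D_U<H$ and $G$ holds, then

$$|a(U)+a(T)-a_0|\le(H+2)u.$$

So with probability $1-o(1)$, the number $a(T)$ lies in a fixed interval $I$ of length $O(Hu)$.

Match the $M$ heavy extreme items with the $M$ light ones. Each pair has exactly one item in $T$ with probability at least $\frac12$. By Markov's inequality, the number $q$ of such split pairs is at least $M/4$ with probability at least $\frac13$.

Condition on the set of split pairs and on the part of $T$ outside them. The $2^q$ remaining choices are equally likely, and choosing the heavy item of a pair instead of the light one adds at least $u-v$ to $a(T)$. As in Erdős [5], the choices that put $a(T)$ in a given half-open interval of length $u-v$ form an antichain. Their probability is therefore $O(q^{-1/2})$. Covering $I$ by such intervals, we obtain

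$$\tfrac13-o(1)\le O\Bigl(\Bigl(1+\frac{Hu}{u-v}\Bigr)M^{-1/2}\Bigr).$$

This proves (12).

(γ) *The first $m$ weights form a staircase.* Since $2^m\le n/L^4$, equation (10) gives $\mathbf E\sum_U(1-\omega_U)=O(1/L)$. Hence there is an order for which $G$ holds and $\omega_U>\frac12$ for every $U$. Fix this order for the present step. For every $U$ we then have

$$U\cup T_{K_U}\in\mathcal A,\qquad|K_U-\nu/2|<\sqrt n.$$

Write $K_i$ for $K_{\{i\}}$. For $i<m$ the cover $T_{K_i}+i$ is strong, with $r=i+1$. Thus $T_{K_i}+(i+1)$ is feasible, and $K_{i+1}>K_i$. For $1\le i<h\le m$ we have

$$a_i+a(T_{K_i})>a_0\ge a_h+a(T_{K_h-1}).$$

The set $T_{K_h-1}-T_{K_i}$ contains at least $h-i-1$ items, none of them extreme. Therefore

$$a_i\ge a_h+(h-i-1)v. \tag{13}$$

In particular, $a_i\ge(m-i-1)v$ for $1\le i<m$.

If $\kappa=7$, apply (4) to the member of $\mathcal A$ given by $U=\{m-1,m\}$. This yields $a_1<2a_{m-1}$. Together with (13) for $i=1$, $h=m-1$, it gives $a_{m-1}>(m-3)v$. A second use of (13) gives $a_i\ge(2m-i-5)v$ for $1\le i<m$.

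In both cases it follows, with (12), that

$$\sum_{i=1}^m(a_i/u)^2\ge\kappa m^3/3-O(L^2). \tag{14}$$

(δ) *The staircase reduces the number of covers.* Let the order be random again, and choose $U\subseteq[1,m]$ uniformly and independently of it. Put $Y=|a(U)-a(\bar U)|/u$. We claim that on $G$,

$$D_U+D_{\bar U}\ge\min\{Y-1,\,H\}.$$

This is clear if either term on the left equals $H$. Otherwise assume $a(U)\ge a(\bar U)$, so that $K_U\le K_{\bar U}$. From

$$a(U)+a(T_{K_U-1})\le a_0<a(\bar U)+a(T_{K_{\bar U}})$$

we get $Y<K_{\bar U}-K_U+1$, and the claim follows. Since $U$ and $\bar U$ have the same distribution,

$$\mathbf E\,D_U^2\ge\tfrac14\mathbf E(D_U+D_{\bar U})^2\ge\tfrac14\Pr(G)\;\mathbf E\bigl[\min\{(Y-1)^+,H\}^2\bigr]. \tag{15}$$

With probability at least $\frac12$ we have $Y\ge a_1/u$. If $a_1\ge L^2u$, then (15) gives $\mathbf E\,D_U^2=\Omega(L^4)$, contrary to (11). Hence $a_1<L^2u$, so $Y\le mL^2\le H$, and the truncation in (15) has no effect.

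Now $((Y-1)^+)^2\ge Y^2-2Y$, $\mathbf EY\le(\mathbf EY^2)^{1/2}$, and $\mathbf EY^2$ is the left side of (14). Thus (15) gives

$$\mathbf E\,D_U^2\ge\kappa m^3/12-O(L^2).$$

By (11), $\Delta\ge(\kappa m^3-O(L^2))/(6n)$, as required. ∎

**Corollary 1.** *The least number of inequalities $x(M)\le k$ that define the 0–1 solution set of* (1) *is, in the worst case, $B(n)\bigl(1-(\frac16+o(1))L^3/n\bigr)$.*

**Proof.** The system (2) has one inequality for each strong cover. We check, in the spirit of [6], that no system is shorter. Let a valid inequality $x(M)\le k$, with $k$ an integer, cut off a strong cover $S$. Every $(k+1)$-subset of $M$ is a cover, so minimality gives $S\subseteq M$ and $|S|=k+1$. Since $S$ is strong, $M\subseteq E(S)$. Hence $S$ consists of the last $k+1$ items of $M$, and the inequality cuts off no other strong cover. ∎

## 3. The number of facets with integer lifting coefficients

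Fix a minimal cover $S$ and nonnegative integers $\alpha_i$, $i\notin S$. Define $\pi_i$ as in (3), whether or not $S$ is strong, and let $e_i$ be the $i$th unit vector. Call a set $X\subseteq N-S$ *violating* for $\alpha$ if

$$a(X)\le\mu(\alpha(X))-\lambda.$$

The next proposition is known from Balas and Zemel [3]. We prove it in the form needed here.

**Proposition 2.**

(i) *The inequality* (6) *is valid if and only if no set is violating.*

(ii) *If $X$ is violating, $y\in X$ and $\alpha_y\le\pi_y$, then $X-y$ is violating.*

(iii) *If* (6) *defines a facet, then $\alpha_i\in\{\pi_i,\pi_i+1\}$ for all $i\notin S$, and $\alpha_i\ge2$ implies $i<j$.*

**Proof.** (i) Among the sets that meet $N-S$ in $X$ and violate (6), a lightest one is obtained by adding to $X$ the last $k+1-\alpha(X)$ items of $S$, or none if this number is not positive. Its weight is $a(X)+a_0+\lambda-\mu(\alpha(X))$.

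(ii) By subadditivity, $a_y\ge\mu(\alpha_y)\ge\mu(\alpha(X))-\mu(\alpha(X-y))$.

(iii) No coefficient of a facet (6) can be increased without losing validity. So $\alpha+e_i$ has a violating set $X$, and $X$ contains $i$. If $\alpha_i<\pi_i$, then by (ii) the set $X-i$ is violating for $\alpha$, which is impossible. Hence $\alpha_i\ge\pi_i$.

Now let $\alpha_i\ge1$. Since $\{i\}$ is not violating, $a_i>\mu(\alpha_i)-\lambda$. This forces $\alpha_i\le k$, and then $a_i>\mu(\alpha_i-1)$. Hence $\alpha_i\le\pi_i+1$, and $\alpha_i\ge2$ implies $a_i>a_j$. ∎

One cover can have exponentially many liftings, so Sperner's theorem alone does not bound $\ell(n)$.

**Example 2.** Let $S$ consist of $2t+2$ items of weight 1, and let $a_0=2t+1$. Add $2t$ items of weight $2-1/(t+1)$. By Proposition 2, any $t$ of the added items can have coefficient 2 while the others have coefficient 1, but no $t+1$ of them can have coefficient 2. Sequential lifting therefore produces $\binom{2t}t$ facets from $S$.

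We shall assign each facet to one cover, and show that a cover can receive many facets only if it begins with a long run of consecutive items.

Given a lifted cover facet, consider the minimal covers $S$ for which it has the form (6). Choose one with the largest sum of indices, and call it the *base* of the facet. For the base,

$$\alpha_i=0\qquad\text{for all }i>j,\ i\notin S. \tag{16}$$

Indeed, otherwise $\alpha_i=1$ by Proposition 2(iii). Then $S-j+i$ violates (6), so it is a cover. It is minimal because $a_i\le a_j$, and this contradicts the choice of $S$.

A facet with base $S$ is thus determined by the set

$$J=\{i\in[1,j-1]:\alpha_i=\pi_i+1\}.$$

Call $J'\subseteq[1,j-1]$ *admissible* if (6) is valid with the coefficients $\pi_i+1$ on $J'$, $\pi_i$ on the rest of $[1,j-1]$, and 0 on the rest of $N-S$. Subsets of admissible sets are admissible, and $J$ is a maximal admissible set.

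**Lemma 1.** *Let a facet have base $S$, with $r\le n$, and put $p=r-j$. For every $i\in[1,j-1]-J$ there is a set $X_i\subseteq J$ with $|X_i|<p$ such that $X_i+i$ is not admissible.*

**Proof.** The vector $\alpha+e_r$ has a violating set. By (16) we may take it to be $X_0+r$ with $X_0\subseteq[1,j-1]$. Put $h=\alpha(X_0)$. Then

$$a(X_0)+a_r\le\mu(h+1)-\lambda. \tag{17}$$

Since $X_0$ is not violating for $\alpha$, we get $a_r<w_{h+1}$. But $w_t\le a_r$ for all $t>p$. Hence $h<p$.

Let $y\in[1,j-1]-X_0$, and note that $\alpha_y\ge\pi_y\ge1$. The set $X_0+y$ is not violating for $\alpha$. Comparison with (17) gives

$$a_y>a_r+w_{h+2}+\dots+w_{h+\alpha_y}\ge w_{p+1}+w_{p+2}+\dots+w_{p+\alpha_y}.$$

By concavity,

$$a_y\ge\mu(t+\alpha_y)-\mu(t)\qquad\text{for all }t\ge p. \tag{18}$$

Now let $\alpha'=\alpha+e_i$. An inclusion-minimal violating set for $\alpha'$ contains $i$; write it as $X_i+i$ with $i\notin X_i$. By Proposition 2(ii), $X_i\subseteq J$. Hence $X_i+i$ is not admissible.

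If $X_i\subseteq X_0$, then $|X_i|\le h<p$. Otherwise take $y\in X_i-X_0$ and put $t=\alpha'(X_i+i-y)$, so that $t\ge|X_i|$. If $t\ge p$, then by (18) the set $X_i+i-y$ is still violating, contrary to minimality. So again $|X_i|<p$. ∎

**Theorem 2.** *We have $\ell(n)=\Theta(B(n))=\Theta(2^n/\sqrt n)$.*

**Proof.** The lower bound follows from $\ell(n)\ge\varphi(n)$.

At most one minimal cover has $r=n+1$. The sets $J$ of the facets with this base form an antichain, so there are at most $B(n)$ such facets.

Now fix a minimal cover $S$ with $r\le n$, and put $m=j-1$ and $p=r-j$. We count the facets with base $S$ by the argument behind the satisfiability coding lemma of Paturi, Pudlák and Zane [12].

Scan $[1,m]$ in a uniformly random order, building an admissible set from the empty set. An item whose addition would destroy admissibility is refused. Every other item is added with probability $\frac12$.

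Let $J$ belong to a facet with base $S$. For a given order, the process ends in $J$ with probability $2^{-m+\rho}$, where $\rho$ is the number of refusals in the run that produces $J$. In that run, an item $i\notin J$ is refused whenever it comes after all of $X_i$. By Lemma 1, the mean of $\rho$ over all orders is at least $(m-|J|)/p$. By Jensen's inequality, the process ends in $J$ with probability at least $2^{-m+(m-|J|)/p}$.

It follows that at most $2^{m-m/(3p)}$ of the sets $J$ satisfy $|J|\le2m/3$. By Hoeffding's inequality, at most $2^me^{-m/18}$ subsets of $[1,m]$ are larger. So $S$ is the base of at most

$$2^{m+1-m/(18p)}$$

facets.

The minimal covers with given $m$ and $p$ all agree on $[1,r]$, where $r=m+p+1$. Their parts in $[r+1,n]$ form an antichain. Since $r(n-r+1)\ge n$, their number is at most

$$B(n-r)=O\bigl(2^{n-r}/\sqrt{n-r+1}\bigr)=O\bigl(2^{n-r}\sqrt{r/n}\bigr).$$

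Therefore

$$\ell(n)\le B(n)+O\Bigl(\frac{2^n}{\sqrt n}\Bigr)\sum_{p\ge1}2^{-p}\sum_{m\ge0}\sqrt{m+p+1}\;2^{-m/(18p)}.$$

The inner sum is $O(p^{3/2})$, so the double series converges. ∎

**Remark.** We have not determined the best constant in Theorem 2. The theorem makes no assertion about facets with fractional lifting coefficients, or about facets lifted from faces on which some variables are fixed at 1.

## 4. The proportion of facets in the family $\mathcal F$

In Example 3 of [1], 20 of the 26 listed members of $\mathcal F$ are reported to be facets. To see how small the proportion can be, we first trace each member that is not a facet back to one that is. Call a strong cover *good* if its inequality (3) defines a facet, and *bad* otherwise.

**Lemma 2.** *Every bad cover $S$ has a nonempty final segment $Z\ne S$ such that $Z+i$ is a good cover for some $i<\min S$.*

**Proof.** We use induction on $|S|$. By (B), condition (5) fails for some $i<j$. With $h=\pi_i\ge1$, we have

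$$\mu(h+1)-\lambda<a_i<\mu(h+1).$$

Let $Z$ be $S$ without its first $h+1$ items. Then $a_0<a(Z+i)<a_0+\lambda$. In particular $Z\neq\emptyset$, because $a_i\le a_0$.

The set $Z+j$ is feasible, being a proper subset of $S$. Hence there is an $i'\in[i,j-1]$ such that $Z+i'$ is a cover and $Z+(i'+1)$ is feasible. The weight of $Z+i'$ exceeds $a_0$ by less than $\lambda\le w_{k+1}$, so this cover is minimal. It is therefore strong, and it has fewer items than $S$.

If $Z+i'$ is good, we are done. Otherwise apply the induction hypothesis to it. Its proper final segments are proper final segments of $S$. ∎

**Theorem 3.** *Over all inequalities* (1) *in $n$ variables that have a cover, the least proportion of facets among the members of $\mathcal F$ is*

$$(2+o(1))\frac n{B(n)}=\bigl(\sqrt{2\pi}+o(1)\bigr)\frac{n^{3/2}}{2^n}.$$

**Proof.** (α) *An inequality attaining the bound.* Take the staircase (9) with $c=0$ on $n-1$ items, and put in front of it a new item of weight $a_0-\frac12$. The strong covers of the staircase remain strong. By the proof of Proposition 1, $|\mathcal F|\ge(\frac12-o(1))B(n)$.

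The new item forms a cover with each other item, so exactly $n-1$ minimal covers contain it. Every other minimal cover contains an item of weight 1, since the steps of the staircase weigh only $O(L^2)$ in total. For such a cover $\lambda=1$ and $\mu(k)=a_0$, and (3) gives the new item the coefficient $k-1$. The coefficient $k$ would also be valid, because no other item fits together with the new one. Hence (3) is not a facet, and $\mathcal F$ contains at most $n-1$ facets.

(β) *The lower bound.* Let (1) have $f$ good covers and $b$ bad covers. By Lemma 2, $f\ge1$. It suffices to show that

$$b/f\le\bigl(\tfrac12+o(1)\bigr)B(n)/n. \tag{19}$$

Put $d=\lceil2L\rceil$ and $g=\lfloor\sqrt n\rfloor$. Assign to each bad cover $S$ a good cover $Z+i$ as in Lemma 2.

A bad cover assigned to $Z+i$ is determined by its items before $\min Z$. Hence at most $f2^{n-d}\le f2^n/n^2$ bad covers have $\min Z\le n-d$. Also, at most $(g+1)^{d+1}2^{n-g}$ subsets of $N$ have fewer than $d+2$ items in $[1,g]$. Both numbers are $o(fB(n)/n)$. So (19) holds unless some bad cover $S$ satisfies

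$$\min Z>n-d\qquad\text{and}\qquad|S\cap[1,g]|\ge d+2.$$

Suppose there is such a cover. Since $Z+i$ is a cover and $S$ is minimal, we obtain two facts:

- item 1 together with any $d$ items of $[2,n-d]$ is a cover;
- any $d+1$ items of $[g+1,n]$ form a feasible set.

For $y\in[g+2,n-2d+1]$, let $y'$ be least such that $[y,y']+1$ is a cover, where $+1$ means adjoining item 1. By the first fact, $y\le y'\le y+d-1$. By the second, $[y,y']\cup\{g+1\}$ is feasible. So there is an $i_y\in[1,g]$ such that $S_y=[y,y']\cup\{i_y\}$ is a cover and $[y,y']\cup\{i_y+1\}$ is feasible.

Both $S_y-y'$ and $[y+1,y']\cup\{1\}$ weigh no more than the feasible set $[y,y'-1]\cup\{1\}$. The first comparison shows that $S_y$ is minimal, and hence strong. The second shows that it satisfies (4). Thus the sets $S_y$ are distinct good covers, and

$$f\ge n-2d-g=n-o(n).$$

On the other hand, Lemma 2 shows that no bad cover contains item 1. By Sperner's theorem, $b\le B(n-1)=(\frac12+o(1))B(n)$. This proves (19). ∎

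**Remark.** The family $\mathcal F$ depends on the weights, and not only on $P$. In part (α), changing the new weight from $a_0-\frac12$ to $a_0$ leaves $P$ unchanged and makes (5) hold for every strong cover. Two inequalities defining the same polytope can therefore give the proportion 1 and, asymptotically, the least possible proportion.

The proportion of facets in the system (2) depends only on $P$. It can be smaller still, by a factor of order $n$.

**Example 3.** Let $t=n-4\ge2$ and $q=\lfloor t/2\rfloor$, and consider

$$(2t+q+2)x_1+(t+1)(x_2+x_3+x_4)+x_5+\dots+x_n\le3t+q+2.$$

The minimal covers are $\{1,2\}$, $\{1,3\}$, $\{1,4\}$, and the sets $\{2,3,4\}\cup Q$ with $Q\subseteq[5,n]$ and $|Q|=q$. All of them are strong, but only the three pairs satisfy (4). So exactly 3 of the $B(n-4)+3$ inequalities (2) define facets. Formula (3) turns each of the others into the facet

$$2x_1+x_2+x_3+x_4+x(Q)\le q+2.$$

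This proportion has order $1/B(n)$, which is the least possible. Indeed, there are at most $B(n)$ strong covers, and every inequality (1) that has a cover has a canonical facet. To find one, let $k$ be largest such that $[1,k]$ is feasible, and take the last interval of $k+1$ consecutive items that is a cover. Since every set of $k$ items is feasible, this cover is minimal, strong, and satisfies (4).
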